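# Sample Size Lower Bounds for Uncertain Optimization Problems With One Nonconvex Direction

Claude

*Autonomous unpublished manuscript*

***Abstract*—An uncertain convex program in $n$ variables can be solved to violation probability $\epsilon$ from $O(n/\epsilon)$ samples at fixed confidence. The bound of Alamo, Tempo and Camacho for nonconvex polynomial problems has an extra logarithmic factor. We show that one nonconvex direction in the cost can make this whole factor necessary. The lower bounds are worst-case over distributions. They apply to every algorithm that sees only samples and must match the robust optimal cost. First, for linear uncertain constraints on a box of fixed dimension, every polynomial cost has sample complexity either $O(1/\epsilon)$ or $(\lfloor n/2\rfloor+o(1))\epsilon^{-1}\ln(1/\epsilon)$, according to a curvature test. Second, for convex polynomial constraints on polytopes, we determine the worst-case sample complexity up to absolute constants when the cost is linear plus a concave quadratic in $r\le n/2$ variables and a cost tolerance is allowed. Third, for a linear cost minus one square, linear constraints with a bounded robust feasible set, no hard constraints and tolerance $\epsilon^{2n}$, we find a transition at $n=\epsilon^{-1+o(1)}$. For polynomially larger $n$ the logarithm can be removed, but only by violating some of the samples.**

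***Index Terms*—Lower bounds, nonconvex optimization, randomized algorithms, sample complexity, scenario approach.**

## I. Introduction

Many robust design problems ask for a parameter $\theta\in\Theta\subseteq\mathbb R^n$ of least cost $J(\theta)$ that satisfies a constraint $g(\theta,w)=0$ for every value of an uncertainty $w$. Randomized methods enforce the constraint at $N$ random values of $w$ and accept a small probability of violation $\epsilon$. Their usefulness depends on how large $N$ must be.

For convex problems, a sample size of order $(n+\ln(1/\delta))/\epsilon$ gives confidence $1-\delta$ [2], [9], [10]. Alamo, Tempo and Camacho [1] treat arbitrary costs and constraints described by $k$ polynomials of degree $\alpha$. They obtain the order

$$\frac1\epsilon\Big(n\ln\frac{\alpha k}{\epsilon}+\ln\frac1\delta\Big).\tag{1}$$

The two bounds appear side by side in [1, Sec. VI]. It is natural to expect a bound between them, in which only the variables responsible for nonconvexity pay for the logarithm.

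Several works study this intermediate ground. Finite unions of convex programs are treated in [17]. Nonconvex costs with convex constraints are considered in [15], where the number of support constraints is shown to be unbounded. A posteriori certificates are given in [12], and qualitative necessary conditions in [7].

In learning theory, there are classes of VC-dimension $d$ on which some consistent learners [4], or even all proper learners [8], [14], need order $(d/\epsilon)\ln(1/\epsilon)$ samples. Those results do not limit the amount of nonconvexity. The lower bound in [8] that applies to general classes has a logarithmic term, but that term is not multiplied by the dimension. These results therefore leave room for a bound of order $(n+\ln(1/\epsilon))/\epsilon$ in the following examples.

### A. Example 1: One Concave Term

The uncertain constraint is one linear inequality, and $J(\theta)=\theta_2-\theta_1^2$. Fixing $\theta_1$ leaves a linear program. Quadratic programs with one negative eigenvalue are NP-hard [18], but this does not determine how many samples they need. ∎

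### B. Example 2: A Product of Two Gains

The constraint is again linear, and $J(\theta)=\theta_1\theta_2$, as when a product of two gain bounds is minimized. ∎

We show that in both examples the worst-case sample size on a box is asymptotic to $\lfloor n/2\rfloor\epsilon^{-1}\ln(1/\epsilon)$. To first order, the best algorithm needs as many samples as are needed to certify every feasible point. Theorem 1 classifies all polynomial costs in this way. Theorem 2 shows that (1) has the optimal order in all five parameters, even with convex constraints and one concave term, and quantifies what a cost tolerance saves. Theorem 3 identifies a regime in which the positive constraint level of [1] removes the logarithm.

## II. The Sample Complexity of a Design Problem

Throughout, $n\ge2$, the set $\Theta$ is closed and convex, and $J$ is continuous. The function $g:\Theta\times\mathcal W\to\{0,1\}$ is such that each *constraint* $\{\theta\in\Theta:g(\theta,w)=0\}$ is closed and convex. As usual, the events considered are assumed measurable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and $[M]=\{1,\dots,M\}$.

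For a distribution $P$ on $\mathcal W$, define

$$E_g(\theta):=P\{w:g(\theta,w)=1\},\qquad J^*:=\min\{J(\theta):E_g(\theta)=0\}.$$

We consider only distributions for which the *robust feasible set* $\{E_g=0\}$ is nonempty and contained in $[-1,1]^n$. This set is closed by Fatou's lemma, so the minimum exists.

An *algorithm* knows $\Theta$, $J$ and $g$. It receives $N$ independent samples from $P$ and returns a point of $\Theta$, possibly at random. It has no other information about $P$ or its support.

*Definition 1 (Sample Complexity):* Given a tolerance $\eta\ge0$, an output $\hat\theta$ is *successful* if

$$E_g(\hat\theta)\le\epsilon\quad\text{and}\quad J(\hat\theta)\le J^*+\eta.$$

The number $N^*(\epsilon,\delta,\eta)$ is the least $N$ for which some algorithm is successful with probability at least $1-\delta$ under every $P$.

A global minimizer of the sampled problem has cost at most $J^*$ almost surely. The cost requirement thus asks for nothing beyond what the strategy of [1] delivers.

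*Definition 2 (Constraint Models):* The function $g$ is *$(\alpha,k)$-Boolean* if, for each $w$, it is a Boolean combination of at most $k$ polynomial inequalities in $\theta$ of total degree at most $\alpha$. In the *linear model*, $\mathcal W$ is the set of all inequalities $w_0+\sum_iw_i\theta_i\ge0$.

## III. Two Upper Bounds From the Literature

*Proposition 1 ([1, Theorem 8]):* Let $g$ be $(\alpha,k)$-Boolean, let $\epsilon<0.14$, and let

$$N\ge\frac{4.1}{\epsilon}\Big(\ln\frac{21.64}{\delta}+4.39\,n\log_2\frac{8e\alpha k}{\epsilon}\Big).$$

With probability at least $1-\delta$, every $\theta$ that satisfies all $N$ samples has $E_g(\theta)\le\epsilon$.

The next lemma is a form of the sampling-and-discarding bound of [11]. We prove it by the pack argument of [2], [8], in the generality needed here.

*Lemma 1:* Let $F:\Theta\to\mathbb R$ be continuous. Suppose that every set $\{F<\lambda\}$ and $\{F\le\lambda\}$ is a union of at most $s$ convex sets, and that $F$ attains its minimum subject to any feasible finite family $S$ of constraints. Let $\theta(S)$ be the minimizer, with ties broken first by Euclidean norm and then lexicographically. Put $\kappa=3s(n+1)$.

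The probability that deleting at most $\ell$ of $N$ samples can leave a feasible family $S$ with $E_g(\theta(S))>\epsilon$ is at most

$$22^\kappa\,2^\ell e^{-\epsilon N/4}.\tag{2}$$

For $\ell=\epsilon N/4$, this is at most $22^\kappa e^{-\epsilon N/14}$.

*Proof:* See Appendix I.

## IV. A Family of Hard Problems

### A. A Polytope That Encodes Many Choices

Bach, Disser, Huiberts and Mosis [5] used deformed products [3] to construct polytopes whose vertices all project onto a parabola. Their purpose was to bound the running time of active-set methods from below. We use an explicit variant of their construction, together with an estimate for all points that project close to the parabola.

Fix integers $K\ge2$ and $m\ge1$. Put $\tau=1/(2K)$ and $a_j=2j-K-1$ for $j\in[K]$. The variables are $(t_i,y_i)$ for $i\in[m]$, and $t_0=y_0=0$. Define the affine functions

$$q_{ij}=y_i-2a_jt_i+a_j^2-\tau^2y_{i-1},\qquad d_{ij}=t_i-a_j-(-1)^j\tau t_{i-1}.$$

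Let $\Pi\subset\mathbb R^{2m}$ be the polytope

$$|t_i|\le K,\qquad 0\le y_i\le K^2,\qquad q_{ij}\ge2|d_{ij}|\qquad(i\in[m],\ j\in[K]).\tag{3}$$

On $\Pi$ we have $0\le q_{ij}\le4K^2$. Write $\Delta_i=y_i-t_i^2$.

*Lemma 2:*

(a) For each $z\in[K]^m$ there is a point $\xi_z\in\Pi$ at which $\Delta_m=0$ and $q_{ij}\ge2$ whenever $j\ne z_i$.

(b) Every point of $\Pi$ has $\Delta_m\ge0$. If it has $\Delta_m\le\tau^{2m}$, then for every $i$ there is a $j$ with $q_{ij}<1$.

*Proof:* (a) Set $t_i=a_{z_i}+(-1)^{z_i}\tau t_{i-1}$ and $y_i=t_i^2$. By induction, $|t_i|\le K$. Fix $i,j$ and put $u=t_i-a_j$ and $v=(-1)^j\tau t_{i-1}$. Then $|v|\le1/2$ and

$$u=2(z_i-j)+(-1)^{z_i-j}v,\qquad q_{ij}\pm2d_{ij}=(u\pm1)^2-(v\pm1)^2.$$

The number $u\pm1$ differs from $(-1)^{z_i-j}(v\pm1)$ by a multiple of $4$. Since $|v\pm1|\le2$, it follows that $|u\pm1|\ge|v\pm1|$, so (3) holds. If $j\ne z_i$, then $q_{ij}=u^2-v^2\ge9/4-1/4=2$.

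(b) The intervals $[a_j-1,a_j+1]$ cover $[-K,K]$. For each $i$, choose $j$ such that $u=t_i-a_j$ lies in $[-1,1]$, and write $d=d_{ij}$. Since $\tau^2t_{i-1}^2=(u-d)^2$,

$$q_{ij}=\Delta_i-\tau^2\Delta_{i-1}+2ud-d^2.\tag{4}$$

Now $q_{ij}\ge2|d|\ge2ud$, so $\Delta_i\ge\tau^2\Delta_{i-1}+d^2$. In particular, all $\Delta_i$ are nonnegative. If $\Delta_m\le\tau^{2m}$, then $d^2\le\Delta_i\le\tau^{2i}\le1/16$. Equation (4) gives $q_{ij}\le1/16+1/2<1$. ∎

We call $q_{ij}\ge2$ the *cut* $(i,j)$. A point of $\Pi$ that nearly minimizes the single nonconvex expression $y_m-t_m^2$ must violate a cut for each of the $m$ indices $i$.

### B. Finding Omitted Constraints

We omit one cut for each $i$ from the distribution. An algorithm must then distinguish the omitted cuts from those that happen not to have been sampled. This coupon-collector idea comes from [8], [14].

Attach a constraint to each label $(i,j)\in[D]\times[M]$, where $M\ge2$, and call $i$ its *row*. Let $0<p\le1/2$ and $D(M-1)p\le1$. For $z\in[M]^D$, let $P_z$ give mass $p$ to each label with $j\ne z_i$. The remaining mass goes to other constraints, in a way that does not depend on $z$.

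*Lemma 3:* Draw $z$ uniformly, draw $N$ samples from $P_z$, and put $\zeta=(1-p)^N$.

(a) Every estimate $\hat z$ based on the samples satisfies

$$\Pr\{\hat z_i=z_i\}\le\frac{2-\zeta}{1+(M-1)\zeta}.\tag{5}$$

(b) Suppose that $p=8\epsilon/D$ and $N\le D\ln M/(160\epsilon)$. For any algorithm, the following event has probability at most $0.74$: the output has $E_g(\hat\theta)\le\epsilon$ and violates a labeled constraint in at least $7D/8$ rows.

*Proof:* (a) We may reveal the labels of the samples. Given these, $z_i$ is uniform on the $1+U$ unseen labels of row $i$. The variable $U$ has mean $\mu=(M-1)\zeta$. Its variance is at most $\mu(1-\zeta)$, because $(1-2p)^N\le\zeta^2$. Taking expectations in

$$\frac1{1+U}\le\frac1{1+\mu}-\frac{U-\mu}{(1+\mu)^2}+\frac{(U-\mu)^2}{(1+\mu)^2}$$

gives (5).

(b) Here $\zeta\ge e^{-2pN}\ge M^{-1/10}$, so the right side of (5) is at most $0.555$. This is checked directly for $M=2,3$. For $M\ge4$, the denominator exceeds $3.61$.

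Let $\hat z_i$ be the first $j$ such that $\hat\theta$ violates $(i,j)$, or $1$ if there is none. On the stated event, at most $\epsilon/p=D/8$ of the violated labels have positive mass. Hence $\hat z_i=z_i$ in at least $3D/4$ rows. By Markov's inequality, this has probability at most $0.555/0.75=0.74$. ∎

## V. Matching Sample Size Bounds

### A. A Dichotomy for Polynomial Costs

*Definition 3:* The cost $J$ has a *concave level direction* if there are an interior point $\theta^\circ$ of $\Theta$ and a vector $v$ such that

$$\nabla J(\theta^\circ)\ne0,\qquad v^T\nabla J(\theta^\circ)=0,\qquad v^T\nabla^2J(\theta^\circ)v<0.$$

Both examples of Section I have this property.

*Theorem 1:* Consider the linear model on $\Theta=[-1,1]^n$. Fix a polynomial $J$ and $\delta\in(0,1)$.

(i) If $J$ has no concave level direction, then

$$N^*(\epsilon,\delta,0)\le\frac{C+4\ln(1/\delta)}{\epsilon},$$

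where $C$ depends only on $n$ and the degree of $J$.

(ii) If $J$ has a concave level direction, then for all sufficiently small $\epsilon$,

$$\Big\lfloor\frac n2\Big\rfloor\ln\frac1\epsilon-C'\ \le\ \epsilon N^*(\epsilon,\delta,0)\ \le\ \Big\lfloor\frac n2\Big\rfloor\ln\frac1\epsilon+C'\ln\ln\frac1\epsilon,$$

where $C'$ depends only on $n$ and $\delta$.

*Proof:* See Appendix II.

The main content is the lower bound in (ii). The upper bound follows from classical arguments [13], [16] and certifies all feasible points at once. In Proposition 1, the coefficient of $\epsilon^{-1}\ln(1/\epsilon)$ is about $26n$. For linear constraints it can thus be reduced to $\lfloor n/2\rfloor$, and no polynomial cost has a coefficient strictly between $0$ and $\lfloor n/2\rfloor$.

*Remark 1 (Sequential Algorithms):* In case (ii), fix $\lambda<\lfloor n/2\rfloor$. Inequality (7) in Appendix II shows that, averaged over the hard distributions, the probability of success with $\lambda\epsilon^{-1}\ln(1/\epsilon)$ samples tends to zero. By truncation, a sequential algorithm with confidence $1-\delta$ must exceed this sample size with probability at least $1-\delta-o(1)$ on some distribution. This covers the validation scheme of [1, Sec. VII] at level zero, when its sampled problems are solved globally.

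### B. The Effect of a Cost Tolerance

We now consider the costs

$$J(\theta)=c^T\theta-\frac1r\sum_{i=1}^r\theta_i^2.\tag{6}$$

*Theorem 2:* Let $1\le r\le n/2$, $\alpha,k\ge1$, $\epsilon\le0.01$, $\delta\le1/4$ and $0\le\eta\le1$. Take the supremum over polytopes $\Theta\subseteq[-1,1]^n$, costs (6), and $(\alpha,k)$-Boolean functions whose constraints are closed and convex. Then

$$\sup N^*(\epsilon,\delta,\eta)\asymp\frac1\epsilon\Big(n+\min\Big\{r\ln\frac1\eta,\ n\ln\frac{\alpha k}\epsilon\Big\}+\ln\frac1\delta\Big),$$

with the convention $\ln(1/0)=\infty$.

*Proof:* See Appendix III.

For $r=1$ and $\eta=0$, this is (1). The first term of the minimum is achieved by gridding the concave variables as in [20] and applying a union bound as in [17]. The second is achieved by Proposition 1. In the worst case, no algorithm beats the better of these two methods by more than a constant factor.

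## VI. A Randomized Algorithm for Problems Without Hard Constraints

The instances behind Theorem 2 impose (3) through the set $\Theta$. Those behind Theorem 1 give each inequality in (3) probability greater than $\epsilon$, which requires $n\epsilon$ to be small. We now show that some such restriction is necessary when there are no hard constraints.

In this section we use the linear model with $\Theta=\mathbb R^n$ and $J(\theta)=\theta_2-\theta_1^2$. The robust feasible set is still assumed to lie in $[-1,1]^n$. Define the affine functions and the grid

$$f_u(\theta):=\theta_2-2u\theta_1+u^2=J(\theta)+(\theta_1-u)^2,\qquad G_H:=2^{-H}\mathbb Z\cap[-1,1].$$

### A. Randomized Algorithm

(i) Given $0<\eta\le1/4$, set $H=\lceil\frac12\log_2(1/\eta)\rceil$ and draw $2N$ samples.

(ii) For each $u\in G_H$, compute the infimum of $f_u$ subject to these samples. Let $\hat u$ give the smallest value, which may be $-\infty$.

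(iii) Draw $N$ new samples. Among the points that violate at most $\epsilon N/4$ of them, return the minimizer of $\max\{f_{\hat u},-2\}$, with ties broken as in Lemma 1.

Step (iii) is the randomized optimization problem of [1] at level $\epsilon/4$. We make no claim about its running time.

### B. Sample Size

*Theorem 3:* There is an absolute constant $\epsilon_0>0$ such that the following hold in the setting of this section, for $\epsilon\le\epsilon_0$ and $\delta\le1/4$.

(i) If $\eta\le\epsilon^{2n}$, then

$$N^*(\epsilon,\delta,\eta)\gtrsim\frac1\epsilon\Big(n\ln\Big(2+\frac1{n\epsilon}\Big)+\ln\frac1\delta\Big).$$

(ii) If $\eta\le\epsilon^{2n}$ and $\ln n\le\epsilon^{-1/3}$, then every algorithm whose output satisfies all its samples needs $N\gtrsim(n/\epsilon)\ln(1/\epsilon)$.

(iii) If $0<\eta\le1/4$, the algorithm above gives

$$N^*(\epsilon,\delta,\eta)\lesssim\frac1\epsilon\Big(n+\ln\frac1\delta+\frac1\epsilon\,\ln\frac1\epsilon\,\ln\frac{\ln(1/\eta)}{\epsilon}\Big).$$

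*Proof:* See Appendix IV.

Theorem 3 and Proposition 1, applied on the box, give the following transition.

*Corollary 1:* Fix $a>0$. Let $n=\lceil\epsilon^{-a}\rceil$, $\eta=\epsilon^{2n}$ and $\delta=1/4$. As $\epsilon\to0$, the number $N^*$ has order $(n/\epsilon)\ln(1/\epsilon)$ if $a<1$, and order $n/\epsilon$ if $a>1$. Algorithms that satisfy all their samples need order $(n/\epsilon)\ln(1/\epsilon)$ for every $a$.

Part (iii) rests on a deterministic fact. The set of $u$ for which a linear program attains $f_u\le\lambda$ can have exponentially many components, as $\Pi$ shows. Once a small fraction of the constraints may be violated, its grid points can be covered by a number of intervals that depends neither on $n$ nor on the number of constraints.

*Lemma 4:* Fix $N$ linear inequalities on $\mathbb R^n$, a number $\lambda$, an integer $H\ge1$ and $\rho\in(0,1/2]$. Let $T_\rho$ be the set of $u\in G_H$ such that some $\theta$ with $f_u(\theta)\le\lambda$ violates at most $\rho N$ of the inequalities. Define $T_0$ in the same way, with no violations.

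Then $T_0$ is covered by at most $R$ intervals whose grid points all belong to $T_\rho$, where $R=R(H,\rho)$ satisfies

$$\ln R\lesssim\frac1\rho\,\ln\frac1\rho\,\ln\frac{H+1}\rho.$$

*Proof:* See Appendix V.

## VII. Conclusion

When the robust optimal cost must be matched, limiting nonconvexity to one direction does not improve the worst-case order of the bound in [1]. Savings are possible through a cost tolerance and, in high dimension without hard constraints, through a positive constraint level.

The hard distributions depend on $\epsilon$. With one concave variable, they force the full logarithmic factor only at tolerances exponentially small in $n$, and Theorem 2 shows that this is unavoidable. We have not determined the exact order in Theorem 3 when $n$ is close to $1/\epsilon$, nor whether the saving in part (iii) persists at $\eta=0$.

## Appendix I: Proof of Lemma 1

The tie-breaking rule defines a total order on $\Theta$. If $\theta(S)$ has cost $\lambda$ and norm $\sigma$, its set of predecessors is

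$$\{F<\lambda\}\ \cup\ \{F\le\lambda,\ \|\theta\|<\sigma\}\ \cup\ \{F\le\lambda,\ \|\theta\|\le\sigma,\ \theta<_{\rm lex}\theta(S)\}.$$

This is a union of at most $3s$ convex sets. By Helly's theorem, each of them is excluded by at most $n+1$ constraints of $S$. Hence there is $B\subseteq S$ with $|B|\le\kappa$ such that $\theta(S')=\theta(S)$ whenever $B\subseteq S'\subseteq S$.

First let $\ell=0$. Form $2\kappa$ disjoint packs of $L=\lfloor N/(2\kappa)\rfloor$ samples. Some $\kappa$ packs avoid $B$, and removing them does not change the solution. For a fixed choice of $\kappa$ packs, the solution computed without them is independent of them. The probability in the lemma is therefore at most

$$\binom{2\kappa}{\kappa}(1-\epsilon)^{\kappa L}\le11^\kappa e^{-\epsilon N/2}.$$

For general $\ell$, replace each sample by the vacuous constraint, independently with probability $1/2$. On the event in the lemma, with conditional probability at least $2^{-\kappa-\ell}$, all of $B$ is kept and all deleted samples are replaced. The new sample then has solution $\theta(S)$, whose violation probability under the new distribution exceeds $\epsilon/2$. Applying the case $\ell=0$ to that distribution gives (2). The last claim follows from $(1-\ln2)/4>1/14$. ∎

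## Appendix II: Proof of Theorem 1

### A. Part (i)

Let $\lambda$ be a regular value of $J$. Near an interior point of $\Theta$ where $J=\lambda$, the set $\{J\le\lambda\}$ is the epigraph of a smooth function in suitable coordinates. The second directional derivatives of this function are positive multiples of $v^T\nabla^2Jv$, with $v$ tangent to the level set. By hypothesis they are nonnegative.

Thus $\{J\le\lambda\}\cap[-\sigma,\sigma]^n$ is closed and locally convex for every $\sigma<1$. The number of its components is at most a constant $s$ depending only on $n$ and the degree of $J$ [6]. Each component is convex by the Tietze–Nakajima theorem, which states that a closed, connected, locally convex subset of $\mathbb R^n$ is convex [19].

Being a union of at most $s$ convex sets is preserved by closure. It is also preserved by monotone limits of sequences. To see this, number the pieces of each set from $1$ to $s$, allowing empty pieces. The limit of the $i$th pieces along a fixed nonprincipal ultrafilter is convex, and the union of these $s$ limits is the limit set.

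A polynomial has finitely many critical values. Hence each set $O_\lambda=\{J<\lambda\}\cap\operatorname{int}\Theta$ is a union of at most $s$ convex sets. So are

$$\{J\le\lambda\}\cap\Theta=\bigcap_{\lambda'>\lambda}\overline{O_{\lambda'}}\qquad\text{and}\qquad\{J<\lambda\}\cap\Theta=\bigcup_{\lambda'<\lambda}\overline{O_{\lambda'}}.$$

Lemma 1 with $F=J$ and $\ell=0$ proves (i).

### B. The Lower Bound in Part (ii)

Put $m=\lfloor n/2\rfloor$. If $n$ is odd, add to $\Pi$ a coordinate restricted to $[-1,1]$. Then $\Pi\subset\mathbb R^n$ is defined by at most $2mK+2n\le2nK$ linear inequalities.

For $z\in[K]^m$, let $P_z$ give mass $p$ to each cut $(i,j)$ with $j\ne z_i$, and spread the remaining mass evenly over the inequalities defining $\Pi$. If $mKp\le1/2$, each defining inequality has mass at least $1/(4nK)$. The point $\xi_z$ is robustly feasible. Choose

$$K=\Big\lfloor\frac1{8n\epsilon}\Big\rfloor,\qquad p=\frac{(1+\epsilon)\epsilon}{m}.$$

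Each defining inequality then has mass at least $2\epsilon$.

We transfer this instance to the cost $J$ by a local rescaling, a device also used in [5]. Scale $v$ in Definition 3 so that $v^T\nabla^2J(\theta^\circ)v=-2$. Choose $v'$ with $\nabla J(\theta^\circ)^Tv'=1$, and complete $v,v'$ to a basis with vectors $b_l$. Let $x_l$ denote the coordinates of $\xi$ other than $t_m$ and $y_m$. For $\sigma>0$, define the invertible affine map

$$\Phi(\xi)=\theta^\circ+\sigma t_mv+\sigma^2y_mv'+\sigma^3\sum_lx_lb_l.$$

By Taylor's theorem, $\sigma^{-2}(J(\Phi(\xi))-J(\theta^\circ))$ tends to $\Delta_m$ uniformly on $\Pi$ as $\sigma\to0$. Fix $\sigma$ so that the error is at most $\tau^{2m}/2$ and $\Phi(\Pi)\subseteq\Theta$. Transport all the inequalities by $\Phi$.

A successful output satisfies every defining inequality, so it equals $\Phi(\xi)$ for some $\xi\in\Pi$. Its cost is at most $J(\Phi(\xi_z))$, so $\Delta_m(\xi)\le\tau^{2m}$. By Lemma 2, it violates a cut in every row. Let $(i,\hat z_i)$ be the first violated cut in row $i$. Since $mp>\epsilon$, we must have $\hat z_i=z_i$ for some $i$. For uniform $z$, Lemma 3(a) gives

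$$\Pr\{\text{success}\}\le\frac{2m}{(K-1)(1-p)^N}.\tag{7}$$

Confidence $1-\delta$ therefore requires

$$N\ge\frac{\ln\big((K-1)(1-\delta)/(2m)\big)}{-\ln(1-p)}.$$

The numerator is $\ln(1/\epsilon)-O(1)$, and the denominator is $(\epsilon/m)(1+O(\epsilon))$. This proves the lower bound.

### C. The Upper Bound in Part (ii)

Implied constants in this subsection depend on $n$. Given $T\ge n$ linear inequalities, call the set of those violated by a point a *pattern*. For $i\ge1$, there are $O(i^nT^m)$ patterns of size $i$. We recall the argument of [13].

Choose a witness for each pattern. Relax the inequalities slightly and then perturb them into general position, preserving the patterns of the witnesses. Each pattern now corresponds to a cell of the arrangement. Each cell has a vertex, and each vertex meets $2^n$ cells. It therefore suffices to count vertices that violate at most $i$ inequalities. Keep each inequality independently with probability $1/(i+1)$. Such a vertex becomes a vertex of the resulting polyhedron with probability at least $(i+1)^{-n}/e$. That polyhedron has $O(T^m)$ vertices by the upper bound theorem, which proves the count.

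We next use double sampling as in [16]. Put $L=\lceil\ln(1/\epsilon)\rceil$ and

$$N=\Big\lceil\frac{m\ln(1/\epsilon)+(3n+2)\ln L}{\epsilon}\Big\rceil.$$

Draw $LN$ further samples, and let $T=(L+1)N$ and $j=\lfloor\epsilon LN\rfloor$. A point with $E_g>\epsilon$ violates at least $j$ of the further samples with probability at least $1/2$. Under a random permutation of all $T$ samples, a pattern of size $i$ avoids the first $N$ positions with probability at most $(1+1/L)^{-i}$.

Hence the probability that some point with $E_g>\epsilon$ satisfies the first $N$ samples is at most

$$O(T^m)\sum_{i\ge j}i^n(1+1/L)^{-i}=O\big(L^{3n+1}\epsilon^{-m}e^{-\epsilon N}\big)=O(1/L).$$

Here we used $T=O(L^2/\epsilon)$, $j=O(L^2)$ and $(1+1/L)^{-j}=O(e^{-\epsilon N})$. For small $\epsilon$ this probability is below $\delta$. Any global minimizer of the sampled problem is then successful with the required confidence. ∎

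## Appendix III: Proof of Theorem 2

### A. Upper Bounds

Proposition 1 gives (1). For $\eta>0$, take a grid $G$ of $\lceil\eta^{-1/2}\rceil^r$ points that approximates every point of $[-1,1]^r$ to within $\sqrt\eta$ in each coordinate. For $u\in G$, the function

$$F_u(\theta)=J(\theta)+\frac1r\sum_{i\le r}(\theta_i-u_i)^2$$

is affine. Minimize each $F_u$ subject to the samples, and return the minimizer with the smallest $J$. Since $J\le F_u$, comparison with a robust optimizer and a grid point close to it shows that the cost is at most $J^*+\eta$. By Lemma 1, the failure probability is at most $|G|\,22^{3(n+1)}e^{-\epsilon N/4}$. This gives the other upper bound.

### B. Two Elementary Lower Bounds

In the rest of this appendix, unused mass is spread evenly over the inequalities $\pm\theta_i\le1$. The following two arguments work for any cost, with $\Theta=[-1,1]^n$ or $\Theta=\mathbb R^n$.

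For $i\in[n]$, let row $i$ consist of the constraints $\theta_i\ge1/2$ and $\theta_i\le-1/2$. Each $P_z$ is feasible, and every point violates a constraint in every row. Lemma 3(b) gives

$$N^*\ge\frac{n\ln2}{160\epsilon}.\tag{8}$$

Next, put mass $2\epsilon$ on either $\theta_1\ge1/2$ or $\theta_1\le-1/2$. If this constraint is not sampled, the two cases are indistinguishable. Hence $\delta\ge(1-2\epsilon)^N/2$. For $\delta\le1/4$, this gives

$$N^*\gtrsim\epsilon^{-1}\ln(1/\delta).\tag{9}$$

### C. The Main Lower Bound

Put $\Lambda=\max\{\alpha,k,1/\epsilon\}\ge100$ and

$$m_0=\Big\lfloor\frac n{2r}\Big\rfloor,\qquad b_0=\Big\lfloor\frac{\log_2\Lambda}5\Big\rfloor,\qquad X=\frac19\log_2\frac1\eta.$$

If $X<1$, then $r\ln(1/\eta)\lesssim n$, and (8) and (9) suffice. Otherwise, take $m=\min\{m_0,\lfloor X\rfloor\}$, $b=\min\{b_0,\lfloor X/m\rfloor\}$ and $K=2^b$. Then

$$\tfrac12\min\{X,m_0b_0\}\le mb\le X,\qquad K^5\le\Lambda.\tag{10}$$

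Let $\Theta$ be the product of $r$ copies of $\Pi$, in the scaled coordinates $t_i/K$ and $y_i/K^2$, with unused coordinates set to zero. Order the coordinates and choose $c$ so that (6) is the average of $\Delta_m/K^2$ over the copies.

If $J(\theta)\le\eta$, at least $7/8$ of the copies have

$$\Delta_m\le8K^2\eta\le2^{3+2b-9mb}\le\tau^{2m}.$$

By Lemma 2(b), in each of these copies and for every $i$, some $q_{ij}$ is less than $1$. We define the labeled constraints in one of three ways.

*Case $\Lambda=1/\epsilon$.* Use one row for each copy and each $i\in[m]$, containing its $K$ cuts. Thus $D=rm$ and $M=K$. With $p=8\epsilon/D$, the total mass of the labels is less than $8\epsilon K\le1$.

*Case $\Lambda=k$.* Identify $[K]$ with $\{0,1\}^b$. Use one row for each copy, each $i$, and each bit position. Thus $D=rmb$ and $M=2$. For each value of the bit, let $A\subset[K]$ be the set of indices having that value. The corresponding constraint is the conjunction of $q_{ij}\ge2$ over $j\in A$. It uses $K/2\le k$ linear inequalities.

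*Case $\Lambda=\alpha$.* Use the same rows as in the preceding case. Replace each conjunction by

$$\sum_{j\in A}\Big(1-\frac{q_{ij}}{4K^2}\Big)^{4K^3}\le K\Big(1-\frac2{4K^2}\Big)^{4K^3}.$$

This inequality has degree $4K^3\le\alpha$, and its left side is convex on $\Theta$. It holds if $q_{ij}\ge2$ for all $j\in A$. It fails if $q_{ij}<1$ for some $j\in A$, because for $x=1/(4K^2)$,

$$\Big(\frac{1-x}{1-2x}\Big)^{4K^3}\ge(1+x)^{4K^3}>K.$$

In each case, take $p=8\epsilon/D$. The vector $z$ specifies a point of Lemma 2(a) in every copy. Their product is robustly feasible under $P_z$, so $J^*=0$. A successful output therefore violates a labeled constraint in at least $7D/8$ rows. Since $D\ln M=rmb\ln2$ in all three cases, Lemma 3(b) and (10) give

$$N^*\ge\frac{rmb\ln2}{160\epsilon}\gtrsim\frac1\epsilon\min\Big\{r\ln\frac1\eta,\ n\ln\frac{\alpha k}\epsilon\Big\}.$$

Together with (8) and (9), this proves the theorem. ∎

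## Appendix IV: Proof of Theorem 3

### A. Parts (i) and (ii)

Use the distributions of Appendix II-B with $m=\lfloor n/2\rfloor$, $p=8\epsilon/m$, and $K$ as chosen below. In place of $\Phi$, use the coordinates $t_i/K$ and $y_i/K^2$, with $\theta_1=t_m/K$ and $\theta_2=y_m/K^2$. Then $J=\Delta_m/K^2$ and $J^*=0$.

Both choices of $K$ will satisfy $mKp\le1/2$ and $2K\le1/\epsilon$. The latter gives $K^2\eta\le(2K)^{2-2n}\le\tau^{2m}$. Hence a successful output that lies in $\Pi$ violates a cut in every row. By Lemma 3(b),

$$\Pr\{\hat\theta\text{ is successful and lies in }\Pi\}\le0.74\qquad\text{if }N\le\frac{m\ln K}{160\epsilon}.\tag{11}$$

For (i), bounds (8) and (9) suffice when $n\epsilon>1/16$. Otherwise take $K=\lfloor1/(8n\epsilon)\rfloor\ge2$. Every successful output lies in $\Pi$, and $K^5\ge1/(n\epsilon)$. Now (9) and (11) give the claim.

For (ii), take $K=\lfloor\epsilon^{-1/2}\rfloor$. By (8), we may assume $N\ge n\ln2/(160\epsilon)$. The probability that some defining inequality of $\Pi$ is not sampled is at most

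$$2nKe^{-N/(4nK)}\le2nK\exp(-\epsilon^{-1/2}/1000).$$

Since $\ln n\le\epsilon^{-1/3}$, this is below $0.01$ for small $\epsilon_0$. Outside this event, an output that satisfies all samples lies in $\Pi$. By (11), the success probability is below $3/4$ unless $N>m\ln K/(160\epsilon)$.

### B. Part (iii)

Put $\lambda=J^*+\eta$, $\rho=\epsilon/32$ and $\kappa=3(n+1)$. Call $u\in G_H$ *bad* if $E_g>\epsilon/8$ throughout the halfspace $\{f_u\le\lambda\}$. Write $T_\rho(S)$ for the set of Lemma 4 associated with a family $S$ of $N$ samples. Lemma 1, applied on this halfspace with $F=0$ and accuracy $\epsilon/8$, gives

$$\Pr\{u\in T_\rho(S)\}\le22^\kappa e^{-\epsilon N/112}\qquad\text{for every bad }u.$$

Split the first $2N$ samples into independent halves $S_1$ and $S_2$. A robust optimizer satisfies all samples almost surely, and it has $f_u\le\lambda$ for some grid point $u$. Hence $\hat u\in T_0(S_1)\cap T_0(S_2)$.

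Suppose that $\hat u$ is bad. It lies in one interval of each of the two covers given by Lemma 4. Take the leftmost bad point of each of these two intervals. The larger of the two points lies in both intervals. Thus one of at most $R$ bad points determined by $S_1$ belongs to $T_\rho(S_2)$, or the same holds with the halves exchanged. By independence,

$$\Pr\{\hat u\text{ is bad}\}\le2R\cdot22^\kappa e^{-\epsilon N/112}.$$

If $\hat u$ is not bad, fix $\theta'$ with $f_{\hat u}(\theta')\le\lambda$ and $E_g(\theta')\le\epsilon/8$. By the Chernoff bound, $\theta'$ is feasible in step (iii) except with probability $e^{-\epsilon N/24}$. When it is feasible, the inequality $\lambda\ge-2$ gives

$$J(\hat\theta)\le f_{\hat u}(\hat\theta)\le\max\{f_{\hat u}(\theta'),-2\}\le\lambda.$$

Finally, $\hat\theta$ is the minimizer subject to those new samples that it satisfies. The cost in step (iii) is convex, piecewise affine and bounded below, so Lemma 1 applies. It gives $E_g(\hat\theta)\le\epsilon$ except with probability $22^\kappa e^{-\epsilon N/14}$.

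The three failure probabilities sum to at most $\delta$ for some $N\lesssim(n+\ln R+\ln(1/\delta))/\epsilon$. Lemma 4 completes the proof. ∎

## Appendix V: Proof of Lemma 4

Translate $\theta_2$ so that $\lambda=0$. Call $\theta$ *admissible* if it violates at most $\rho N$ inequalities. Since $f_u(\theta)$ is a monic quadratic in $u$, the set $I(\theta)=\{u\in\mathbb R:f_u(\theta)\le0\}$ is empty or a compact interval. Set

$$s=\Big\lceil\frac{10}{\sqrt\rho}\Big\rceil,\quad\beta=\frac4{s^2},\quad b=\Big\lceil\frac{\ln(5/\rho)}{\ln1.08}\Big\rceil,\quad D=\Big\lceil\frac{3b}\rho\Big\rceil,\quad Q=(H+1)(2s+2).$$

We show that $R=3Q^D$ intervals suffice. This value satisfies the stated bound.

*Step 1: A greedy cover.* Take the leftmost uncovered point of $T_0$. Cover it by an interval $I(\theta)$, with $\theta$ admissible, that reaches as far to the right on the grid as possible. Repeat until $T_0$ is covered. All grid points of these intervals belong to $T_\rho$. If $u_1<u_2<\cdots$ are the points taken, then no admissible $\theta$ has two of them in $I(\theta)$.

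Suppose that at least $3Q^D$ points are taken. For $a\in[Q^D]$, call $[u_{3a-2},u_{3a}]$ *cell* $a$. Choose a point $\theta^a$ that satisfies all the inequalities and has $u_{3a-1}\in I(\theta^a)$. Both roots of $u\mapsto f_u(\theta^a)$ lie in cell $a$. The cells are disjoint and have length at least $2^{1-H}$. We reach a contradiction by finding an admissible $\theta$ such that $I(\theta)$ contains a cell.

*Step 2: A tree of separated groups.* The root consists of all $Q^D$ cells. Split a node into $Q$ consecutive groups with equal numbers of cells. The convex hull of each group has its length in one of the $H+1$ ranges $(2^{-h},2^{1-h}]$, $0\le h\le H$. Hence at least $2s+2$ groups share a range $(\ell/2,\ell]$. Take the first and last of them as the two children. Their hulls have length at most $\ell$ and are at distance $d\ge s\ell$.

Repeating this gives a binary tree of depth $D$ whose leaves are cells. For a node $\nu$, let $\theta^\nu$ be the average of $\theta^a$ over the leaves $a$ below $\nu$.

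*Step 3: Extrapolation.* Fix a leaf $a$ and $i\in[D]$. Let $\nu$ be the node at depth $i$ on the path to $a$, and let $\nu'$ be its sibling. Form the affine combination

$$\theta^{a,i}=(1+\beta)\theta^{\nu'}+\beta\theta^\nu-2\beta\theta^a.$$

For $u$ in the hull of $\nu'$, the locations of the roots give

$$f_u(\theta^{\nu'})\le\ell^2,\qquad f_u(\theta^\nu)\le(d+2\ell)^2,\qquad f_u(\theta^a)\ge d^2.$$

Since $s\ge10$,

$$f_u(\theta^{a,i})\le d^2\Big(\frac{1+\beta}{s^2}+\beta\Big(1+\frac2s\Big)^2-2\beta\Big)\le\beta d^2(0.26+1.44-2)<0.$$

Thus $I(\theta^{a,i})$ contains a cell for every pair $(a,i)$.

*Step 4: Some extrapolation is admissible.* Choose the leaf $a$ and the depth $i$ independently and uniformly. Fix one of the inequalities, written as $h(\theta)\ge0$ with $h$ affine. Let $X_0,\dots,X_D$ be the values $h(\theta^\nu)$ along the path to $a$. They form a nonnegative martingale. Let $X_i'$ be the value at the sibling at depth $i$. If $h(\theta^{a,i})<0$, then

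$$X_D>X_i/2\qquad\text{and}\qquad X_D>X_i'/(2\beta).\tag{12}$$

In particular $X_i>0$, since $X_i=0$ forces $X_D=0$.

Call step $j$ a *jump* if $X_j'<X_j/4$, and let $Y_j$ count the jumps up to step $j$. Then $1.08^{Y_j}\sqrt{X_j}$ is a supermartingale. At a node where neither child gives a jump, this follows from concavity. Otherwise the children have values $x$ and $\omega^2x$ with $0\le\omega<1/2$, and it follows from

$$1.08+\omega\le\sqrt{2(1+\omega^2)}\qquad(0\le\omega\le1/2).$$

The event (12) splits into three cases.

1. Step $i$ is not a jump. Then $X_D>X_i/(8\beta)$. By Markov's inequality, conditional on the first $i$ steps, this has probability at most $8\beta$.
2. Step $i$ is a jump and at least $b$ jumps follow it. Since $X_D>X_i/2$, Markov's inequality for the supermartingale bounds the probability by $\sqrt2\cdot1.08^{-b}$.
3. Step $i$ is one of the last $b$ jumps. Since $i$ is uniform and independent of the path, this has probability at most $b/D$.

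The three bounds sum to at most $(0.32+0.29+0.34)\rho<\rho$. The expected number of inequalities violated by $\theta^{a,i}$ is therefore less than $\rho N$. Some $\theta^{a,i}$ is admissible, which is the required contradiction. ∎
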